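# Learning Sparse Polynomials with Small Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Andoni, Panigrahy, Valiant and Zhang (2014a) proved that gradient descent on a two-layer network with $n^{6d}/\epsilon^3$ hidden units learns any degree-$d$ polynomial in $n$ variables. They asked whether $(nk\,d^d)^{O(1)}$ units and steps suffice when the polynomial has only $k$ monomials. We show that they do, in their model of complex weights and exact gradients, if the two layers may use different learning rates. From a structured random initialization that is independent of the target, a fully connected network with $d^{O(d)}nk^2\log^2(2k)$ units learns every $k$-sparse polynomial to any prescribed accuracy. A somewhat larger network competes with the best $k$-sparse approximation of an arbitrary target. We also show that if the units share weights, then joint training with one constant learning rate succeeds at a width that is polynomial in $k2^d$ and independent of $n$ and $\epsilon$.

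## 1. Introduction

The networks for which gradient descent provably works are usually far larger than the networks needed to represent the target. Polynomials give a clean example. Theorem 4.2 of Andoni et al. (2014a) shows that a two-layer network $g(x)=\sum_{i\le m}\alpha_i\phi(w_i\cdot x)$ learns a degree-$d$ polynomial to error $\epsilon$ once $m=\Omega(n^{6d}/\epsilon^3)$. Yet a polynomial with $k$ monomials can be represented with $nk\,d^{O(d)}$ units. The same paper asks whether gradient descent can come within a polynomial of this size, in a comparable amount of time.

Later work lowered the exponent, but left it proportional to $d$. Linearizing the network at its initialization gives a width of about $n^{d-1}$ (Daniely, 2020; Ghorbani et al., 2021; Montanari & Zhong, 2022), and no such argument can do better, even for $k=1$. Wang et al. (2020) go beyond linearization and fit a symmetric tensor of rank $r$ with $O(r^{2.5d}\epsilon^{-5}\log(n/\epsilon))$ units, using a modified gradient method. Other results treat a single parity (Barak et al., 2022) or targets with few relevant directions (Damian et al., 2022; Abbe et al., 2023; Bietti et al., 2023). A sparse polynomial, however, may involve all the variables. For $k=n$, the case tested experimentally by Andoni et al., the best width we know of for a gradient-trained two-layer network is $n^{\Theta(d)}$.

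**Learning sparse polynomials.** Our main result, Theorem 4.1, removes $d$ from the exponents of $n$ and $k$. With
$$m\le d^{O(d)}\,n\,k^2\log^2(k/\delta)$$
units and at most $m+2$ gradient steps, the network learns any $k$-sparse polynomial with probability $1-\delta$. The width does not depend on $\epsilon$. For $k=n$ it is $d^{O(d)}n^3\log^2n$.

The schedule is one step on the upper layer, one step on the lower layer, and then training of the upper layer. There is no pruning, projection, regularization or re-initialization. The first step changes the output of the network, and hence the gradient that every unit sees in the second step. We arrange for this gradient to move a group of units onto the variables of each monomial of the target.

**Training both layers together.** Theorem 5.1 keeps the dynamics of Andoni et al.: zero output weights, random hidden weights of modulus $1/\sqrt n$, and one constant learning rate. Instead it ties the weights, as in a convolutional network. The width is then $O((k^2+4^dk)^2)$ at constant failure probability.

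**Scope.** Each theorem relaxes part of the original setting. The first uses a designed initialization and layer-wise rates, and the second uses shared weights. Both use the truncated exponential, one of the two activations of Andoni et al. The polynomial step count requires accurate gradients, which is unavoidable (Section 6). For dense polynomials the bound $n^{d-1}$ remains better than ours.

**Borrowed ideas.** Isolating monomials by hashing comes from sparse interpolation and sparse Fourier algorithms (Kushilevitz & Mansour, 1993; Klivans & Spielman, 2001). Our random phases play the role of the signs of Charikar et al. (2002). Abbe and Sandon (2020) showed that an initialization can program gradient descent, using deep networks with specially built architectures. Taking one feature-learning step before a convex fit is standard (Daniely & Malach, 2020; Damian et al., 2022), as is starting from cancelling pairs of units (Chizat et al., 2019). Averaging over phases and tracking the weights of irrelevant variables both appear in Andoni et al. (2014a). The main new ingredient is Lemma 3.1, which lets an ordinary two-layer network deliver a chosen linear measurement of the target to a chosen unit.

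## 2. Preliminaries

Throughout, $d\ge2$, and $O(\cdot)$ hides absolute constants. We write $|v|$ for the Euclidean norm, $v\odot w$ for the coordinatewise product, and $1_S$ for the indicator vector of $S$. The product $w\cdot x=\sum_jw_jx_j$ has no conjugation. We let $\mathbb C(r)$ be the uniform distribution on the circle of radius $r$.

**Polynomials.** Inputs are drawn from $\mathbb C(1)^n$, and $\langle f,g\rangle=\mathrm E\,f\bar g$. The monomials $x^J$ are then orthonormal. We write $J!=\prod_jJ_j!$, and $x^B=\prod_{j\in B}x_j$ for a set $B$. A polynomial is *$k$-sparse* if it has at most $k$ monomials. For a function $h$, put $h_J=\langle h,x^J\rangle$ and
$$\hat h(w)=\sum_{|J|\le d}h_J\,w^J/J!.$$
The target $f$ satisfies $\|f\|\le1$, and we write $b_J$ for its coefficients.

**Fact 2.1.** *Let $P>d$ be prime and let $u$ be uniform in $\mathbb Z_P^n$. If $I\ne J$ have degree at most $d$, then $u\cdot I=u\cdot J$ with probability $1/P$.*

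**Neural networks.** The activation is $\phi(z)=\sum_{l\le d}z^l/l!$. A unit and a network compute
$$\phi^w(x)=\phi(w\cdot x)=\sum_{|J|\le d}w^Jx^J/J!,\qquad g=\sum_{i\le m}\alpha_i\phi^{w_i}.$$

**Fact 2.2.** *On a ball $|w|\le d^{O(1)}$, the map $w\mapsto\phi^w$ and its first two derivatives have norm at most $d^{O(d)}$.*

Indeed, each coefficient of $(v_1\cdot x)\cdots(v_l\cdot x)$ is a sum of at most $l!$ entries of $v_1\otimes\cdots\otimes v_l$, and each entry is used once. So this product has norm at most $\sqrt{l!}\,|v_1|\cdots|v_l|$.

**Learning.** The loss is $L=\frac12\|e\|^2$, where $e=f-g$. Gradients are taken with respect to the real and imaginary parts of the parameters. A step of rate $\lambda$ on the upper layer or on the lower layer is, respectively,
$$\alpha_i\leftarrow\alpha_i+\lambda\,\hat e(\bar w_i),\qquad w_i\leftarrow w_i+\lambda\,\bar\alpha_i\,\nabla\hat e(\bar w_i).\tag{2.1}$$
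As in Andoni et al. (2014a), gradients are exact unless we say otherwise.

## 3. Random Initialization of the Network

We divide the coordinates into *address coordinates* and *data coordinates*. The target may depend on both kinds. The *data degree* of a monomial is its total degree in the data coordinates. Let $f_p$ be the part of $\sum_{|J|\le d}b_Jx^J$ of data degree exactly $p$. Let $\Pi$ be the projection onto the monomials of data degree at most one.

The construction has a small parameter $\eta$, and we put
$$R=\eta^{-d},\qquad \lambda=\eta R^{-2d},\qquad M=d^2+1.$$
The width $m$ will not depend on $\eta$. We write $O^*(X)$ for a scalar, vector or polynomial of norm at most $(2nm)^{O(d)}X$, uniformly in $\eta$ and $f$.

### 3.1. Readers

A *reader* is specified by:

- a set $B$ of $d-1$ address coordinates;
- an integer $2\le p\le d$;
- a vector $s$ that vanishes on $B$;
- a vector $y$ supported on the data coordinates.

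All entries of $s$ and $y$ have modulus at most 1. The reader has $M^d$ units, one for each choice of $M$-th roots of unity $\zeta$ and $(\theta_c)_{c\in B}$. Their weights are
$$w_l=\begin{cases}R\,\zeta s_l+R\,\zeta^p\theta^B y_l&\text{if $l$ is a data coordinate},\\ \bar\theta_l&\text{if } l\in B,\\ s_l&\text{otherwise,}\end{cases}\tag{3.1}$$
where $\theta^B=\prod_{c\in B}\theta_c$.

By (2.1), an upper-layer step of rate 1 from $g=0$ adds $\hat f(\bar w)\phi^w$ to the output for each unit $w$. The next lemma computes what a reader adds.

**Lemma 3.1.** *Averaging over the units of a reader,*
$$\Pi\,\mathrm E_{\zeta,\theta}\big[\hat f(\bar w)\,\phi^w\big]=R^{p+1}\,\hat f_p(\bar s)\;x^B\,(y\cdot x)+O^*(R^2).$$

*Proof.* Fix $J$ of degree at most $d$ and data degree at most one. The coefficient of $x^J$ on the left is
$$\sum_{|I|\le d}\frac{b_I}{I!\,J!}\;\mathrm E\big[\bar w^Iw^J\big].$$
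Call the two summands in the first line of (3.1) the *read factor* and the *write factor*, and expand the products.

A term of $\bar w^I$ with $q$ read factors and $q'$ write factors carries $R^{q+q'}\zeta^{-(q+pq')}$. A term of $w^J$ carries $1$, $R\zeta$ or $R\zeta^p$, according to whether it has no data factor, a read factor or a write factor. Since $q+pq'\le d^2<M$, the average over $\zeta$ vanishes unless $q+pq'$ equals $0$, $1$ or $p$, respectively.

Every surviving term therefore has $q+q'\le1$, and so has modulus at most $R^2$, with one exception. The exception is $(q,q')=(p,0)$ together with a write factor in $w^J$, say in the data coordinate $j$.

In that case the exponent of $\theta_c$ is $1+I_c-J_c$, which has absolute value less than $M$. The average vanishes unless $J_c=1+I_c$ for all $c\in B$. Since $|B|=d-1$, $J_j=1$ and $|J|\le d$, this forces $x^J=x^Bx_j$, and $I_c=0$ for all $c\in B$. Then $J!=1$, and the exceptional terms sum to $R^{p+1}y_j\hat f_p(\bar s)$. □

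The factor $x^B$ acts as an address. A unit supported on the address coordinates will feel this term only if its support contains $B$.

### 3.2. The network

Let $P>d$ be a prime, to be chosen later, and let $Q$ be a prime in $[4^{d+1},2\cdot4^{d+1}]$. Put
$$\omega=e^{2\pi\mathrm i/P},\qquad H=\mathbb Z_Q\times\mathbb Z_{d+1},\qquad \Lambda=\lceil\log_2(2k/\delta)\rceil,$$
$$N=\Lambda dP|H|,\qquad r=\lceil(d-1)N^{1/(d-1)}\rceil.$$
If $dr<n$, the first $dr$ coordinates are the address coordinates, and we split them into $d$ *blocks* of size $r$. Otherwise all coordinates are address coordinates, and the network consists only of the anchors defined below.

We perform $\Lambda$ independent *trials*. Each trial draws $u\in\mathbb Z_P^n$, $u'\in\mathbb Z_Q^n$ and $\sigma\sim\mathbb C(1)^n$, uniformly and independently. For $t=(t_1,t_2)\in H$, define $z^t\in\mathbb C^n$ by
$$z^t_j=\begin{cases}e^{2\pi\mathrm i\,u'_jt_1/Q}\;e^{2\pi\mathrm i\,t_2/(d+1)}&\text{if $j$ is a data coordinate},\\ e^{2\pi\mathrm i\,u'_jt_1/Q}&\text{otherwise.}\end{cases}$$

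A *label* consists of a block, a trial, an integer $p\in\{2,\dots,d\}$, a residue $a\in\mathbb Z_P$ and an element $t\in H$. Each block has at most $N$ labels, and $\binom r{d-1}\ge(r/(d-1))^{d-1}\ge N$. So we can give each label its own $(d-1)$-subset $B$ of its block, called its *address*.

The network has three kinds of units.

**Readers.** Fix a label, a residue $\tau\in\mathbb Z_P$ and a data coordinate $j$. Let $s$ be zero on the block of the label and equal to $\sigma_l\omega^{u_l\tau}$ at every other coordinate $l$. Let $s'$ be $s$ with coordinate $j$ set to zero, and let $y=P^{-1}\omega^{a\tau}z^t_j\,1_{\{j\}}$. We include the two readers $(B,p,s,-y)$ and $(B,p,s',y)$, with output weights zero.

**Probes.** Fix a label and a set $S$ of at most $d-2$ address coordinates outside its block. We include two units with the same weight vector
$$v=\eta\,1_B+z^t\odot1_S$$
and with output weights $\beta$ and $-\beta$, where $\beta=(\lambda M^dR^{p+1}\eta^{d-1})^{-1}$.

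**Anchors.** Fix a trial, an element $t\in H$, and a set $S$ of at most $d$ coordinates, at most one of which is a data coordinate. We include a unit with weight vector $z^t\odot1_S$ and output weight zero.

The initial output is identically zero, and nothing in the construction depends on $f$.

**Lemma 3.2.** *The network has $m\le d^{O(d)}nP^2\Lambda^2$ units.*

*Proof.* We have $N\le2^{O(d)}P\Lambda$. The number of sets of at most $d-1$ address coordinates is at most $(dr+1)^{d-1}\le d^{O(d)}N$. Hence there are at most $dN\cdot2nP\cdot M^d$ reader units, $d^{O(d)}N^2$ probes, and $\Lambda|H|(n+1)\,d^{O(d)}N$ anchors. □

## 4. Gradient Descent for Sparse Polynomials

We train the network of Section 3 as follows.

1. Take one step on the upper layer, with rate 1.
2. Take one step on the lower layer, with rate $\lambda$.
3. For each nonzero eigenvalue $\mu$ of the Gram matrix of the current hidden units, take one step on the upper layer with rate $1/\mu$.

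This makes at most $m+2$ steps in all.

**Theorem 4.1 (Main theorem).** *Let $d\ge2$, $n,k\ge1$ and $\epsilon,\delta\in(0,1/2)$. In each of the following cases, $P$ and $\eta$ can be chosen as functions of these five numbers so that, for every target with $\|f\|\le1$, the conclusion holds with probability at least $1-\delta$.*

*(a) If $f$ is a $k$-sparse polynomial of degree at most $d$, then $\|f-g\|\le\epsilon$, and the width is*
$$m\le d^{O(d)}\,n\,k^2\log^2(k/\delta).$$

*(b) Let $f$ be any square-integrable function, and let $f^\star$ be its best $k$-sparse approximation of degree at most $d$. Then $\|f-g\|\le\|f-f^\star\|+\epsilon$, and the width is*
$$m\le d^{O(d)}\,n\,k^4\epsilon^{-4}\log^2(k/\delta).$$

Let $C$ be a large absolute constant. We take $P$ to be the least prime above $4k+d$ in case (a), and the least prime above $d^{Cd}k^2/\epsilon^2$ in case (b). The width bounds follow from Lemma 3.2. We then set
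$$\eta=\big(\epsilon/(dnkm)\big)^{Cd^2}.$$

The proof first locates the units after two steps, and then shows that their span nearly contains $f^\star$. In case (a) we put $f^\star=f$.

### 4.1. The first two steps

For each label, define a vector $c$ supported on the data coordinates by
$$c_j=\sum_I\frac{b_I\,\bar\sigma^I}{I!}.\tag{4.1}$$
The sum is over those $I$ of degree at most $d$ that have data degree $p$, vanish on the block of the label, and satisfy $u\cdot I=a$ and $I_j\ge1$. Note that $c$ does not depend on $t$.

**Lemma 4.2.** *After the second step, each probe with initial output weight $+\beta$ has weight vector*
$$z^t\odot(1_S+c)+O^*(\eta),$$
*and each anchor has moved by $O^*(\eta)$.*

*Proof.* The first step leaves the hidden weights unchanged, so the weights $\pm\beta$ still cancel. The output becomes $g_1=\sum_i\hat f(\bar w_i)\phi^{w_i}$.

Consider the two readers belonging to a label and a pair $(\tau,j)$. We have
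$$\hat f_p(\bar s)-\hat f_p(\bar s')=\sum_I\frac{b_I\bar\sigma^I}{I!}\,\omega^{-\tau\,u\cdot I},$$
where $I$ ranges as in (4.1) but without the condition $u\cdot I=a$. Multiplying by $P^{-1}\omega^{a\tau}$ and summing over $\tau$ imposes that condition. The weights of probes and anchors have modulus at most 1, so these units contribute $O^*(1)$ to $g_1$. Lemma 3.1 now gives
$$\Pi g_1=-M^d\sum_{\text{labels}}R^{p+1}\,x^B\,\big((z^t\odot c)\cdot x\big)+O^*(R^2).\tag{4.2}$$

Let $v$ be a probe with address $B$. It vanishes on the data coordinates, so $\nabla\hat g_1(\bar v)$ depends only on $\Pi g_1$. For the same reason, a term $x^{B'}(y\cdot x)$ of (4.2) contributes exactly $\bar v^{B'}y$ to this gradient.

We claim that $\bar v^{B'}=0$ for every address $B'\ne B$. The support of $v$ is $B\cup S$. If $B'$ lies in the block of $B$, then it misses $S$ and is not contained in $B$. If it lies in another block, then it misses $B$ and is larger than $S$. This proves the claim.

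Since $\bar v^B=\eta^{d-1}$ and $\nabla\hat f(\bar v)=O^*(1)$, the error $e=f-g_1$ satisfies
$$\nabla\hat e(\bar v)=M^dR^{p+1}\eta^{d-1}\,(z^t\odot c)+O^*(R^2).$$
The output weight of the probe is now $\beta+O^*(1)$. By (2.1), the second step moves it by
$$z^t\odot c+O^*\big(R^{1-p}\eta^{1-d}+\lambda R^{d+1}\big)=z^t\odot c+O^*(\eta),$$
where we used $p\ge2$ and $R=\eta^{-d}$. Its starting point was $z^t\odot1_S+O^*(\eta)$.

Finally, $g_1=O^*(R^{2d})$, and an anchor has output weight $O^*(1)$ after the first step. So it moves by $O^*(\lambda R^{2d})=O^*(\eta)$. □

### 4.2. Representing the target

**Lemma 4.3.** *With probability at least $1-\delta/2$, the hidden units after the second step admit output weights $\alpha^\star$ with*
$$\Big\|f^\star-\sum_i\alpha^\star_i\phi^{w_i}\Big\|\le\epsilon,\qquad \sum_i|\alpha_i^\star|\le k\,d!\,\big(4\,d!\sqrt k/\epsilon\big)^d.$$

*Proof.* By orthonormality, $f^\star$ is a sum of at most $k$ terms $b_Ix^I$. Discard those with $|b_I|<\epsilon/(4\sqrt k)$. Their total norm is at most $\epsilon/4$.

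Fix a remaining $I$, and let $p$ be its data degree. For any trial and any $\rho\in\mathbb C^n$, averaging over $t$ gives
$$E_I(\rho):=\frac1{|H|}\sum_{t\in H}\overline{(z^t)^I}\;\phi^{z^t\odot\rho}=\sum_J\frac{\rho^Jx^J}{J!}.\tag{4.3}$$
The last sum is over those $J$ of degree at most $d$ that have data degree $p$ and satisfy $u'\cdot J=u'\cdot I$.

At most $\binom{2d}d\le4^d$ exponents of degree at most $d$ are supported within $\operatorname{supp}I$. By Fact 2.1, with probability at least $3/4$ none of them other than $I$ occurs in (4.3). In that event
$$E_I(1_{\operatorname{supp}I})=x^I/I!.\tag{4.4}$$

*Case $p\le1$.* The vectors $z^t\odot1_{\operatorname{supp}I}$ are the initial weights of anchors. So (4.4) expresses $b_Ix^I$ in terms of them, with coefficients of total modulus at most $d!$.

*Case $p\ge2$.* Let $S$ and $A$ be the address and data coordinates in $\operatorname{supp}I$. Then $|S|\le d-2$, so we can fix a block that misses $S$. Consider the labels with this block, this $p$, the given trial, and $a=u\cdot I$. By (4.1),
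$$c=\gamma1_A+\nu,\qquad\gamma=b_I\bar\sigma^I/I!,\qquad|\gamma|\ge\frac{\epsilon}{4\,d!\sqrt k},$$
where $\nu$ collects the contributions of the other monomials.

In case (a) of the theorem, Fact 2.1 gives $\nu=0$ with probability at least $1-k/P\ge3/4$.

In case (b), the phases $\sigma^J$ are orthonormal, each $J\ne I$ collides with $I$ with probability $1/P$, and each $J$ contributes to at most $d$ coordinates. Hence $\mathrm E|\nu|^2\le d/P$, and $|\nu|\le2\sqrt{d/P}$ with probability at least $3/4$. By the choice of $P$, this bound is at most $|\gamma|$.

The function $E_I(\rho)$ is homogeneous of degree $p$ in the data coordinates of $\rho$. Therefore
$$\gamma^{-p}E_I(1_S+c)=E_I\big(1_{\operatorname{supp}I}+\nu/\gamma\big).$$
Also $E_I(\rho)$ is an orthogonal projection of $\phi^\rho$. So (4.4) and Fact 2.2 give
$$\big\|b_Ix^I-b_I\,I!\,\gamma^{-p}E_I(1_S+c)\big\|\le|b_I|\,I!\,d^{O(d)}\frac{|\nu|}{|\gamma|}\le d^{O(d)}|\nu|\le\frac\epsilon{4k}.$$
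The approximant is a combination of the units with weights $z^t\odot(1_S+c)$. Its coefficients have total modulus at most $d!\,(4\,d!\sqrt k/\epsilon)^d$.

*Conclusion.* In both cases a trial has the required properties with probability at least $1/2$. With probability at least $1-k2^{-\Lambda}\ge1-\delta/2$, every $I$ has such a trial. Add up the corresponding approximants to obtain $\alpha^\star$.

The weight vectors used above have norm $O(\sqrt d)$. By Lemma 4.2, each is within $O^*(\eta)$ of an actual hidden unit. By Fact 2.2, passing to the actual units adds an error of at most $d^{O(d)}\sum_i|\alpha_i^\star|\cdot O^*(\eta)$. This is below $\epsilon/4$ by the choice of $\eta$. The three errors sum to less than $\epsilon$. □

### 4.3. Training the upper layer

*Proof of Theorem 4.1.* Let $\Phi\alpha=\sum_i\alpha_i\phi^{w_i}$, with the hidden weights obtained after the second step. An upper-layer step of rate $1/\mu$ replaces $e$ by $(\mathrm{Id}-\Phi\Phi^*/\mu)e$. The nonzero eigenvalues of $\Phi\Phi^*$ are those of the Gram matrix $\Phi^*\Phi$. After one step for each of them, $e$ is orthogonal to the range of $\Phi$.

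So $g$ is the projection of $f$ onto that range. Lemma 4.3 gives $\|f-g\|\le\|f-\Phi\alpha^\star\|\le\|f-f^\star\|+\epsilon$. □

Each Gram entry $\sum_{|J|\le d}v^J\bar w^J/J!^2$ can be computed in $O(nd^2)$ operations, by multiplying $n$ univariate polynomials truncated at degree $d$. One can also avoid eigenvalues altogether, since conjugate gradients reaches the same projection in at most $m$ iterations. Given exact gradients, part (a) thus takes $(nk\,d^d)^{O(1)}$ arithmetic operations for constant $\delta$.

The same width suffices with finitely many samples and a constant final rate, at a cost that is polynomial for fixed $d$.

**Corollary 4.4.** *In case (a), run the three phases on the empirical loss of $(nk/\epsilon\delta)^{\mathrm{poly}(d)}$ samples. In the third phase, use a suitable constant rate for $(nk/\epsilon\delta)^{\mathrm{poly}(d)}$ steps. Then $\|f-g\|\le2\epsilon$ with probability at least $1-\delta$.*

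*Proof.* The empirical loss is the quadratic form in the coefficients of $e$ given by the empirical Gram matrix $G$ of the monomials of degree at most $d$. With $K$ samples, $\mathrm E\|G-\mathrm{Id}\|_F^2\le(n+1)^{2d}/K$.

The parameters after two steps are polynomials of degree at most two in the entries of $G$, with coefficients at most $\eta^{-O(d^2)}$. So for $K=\eta^{-O(d^2)}/\delta$, with probability $1-\delta/2$ they are within $\eta$ of their exact values, and $\|G-\mathrm{Id}\|\le0.01$. Lemmas 4.2 and 4.3 then remain valid.

The third phase minimizes a convex quadratic whose Hessian has norm at most some $\Gamma=\eta^{-O(d^2)}$. Its starting point $\alpha$ satisfies $|\alpha-\alpha^\star|\le\eta^{-O(d^2)}$. After $T$ steps of rate $1/\Gamma$, the empirical loss exceeds that of $\alpha^\star$ by at most $\Gamma|\alpha-\alpha^\star|^2/(2T)$. This is at most $\epsilon^2/2$ for $T=\eta^{-O(d^2)}$. Hence $0.99\|e\|^2\le1.01\epsilon^2+\epsilon^2$. □

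## 5. Joint Training with Shared Weights

We now train both layers at once. Let $P$ be the least prime above $(k^2+4^dk)/\delta$, let $\omega=e^{2\pi\mathrm i/P}$, and draw $u\in\mathbb Z_P^n$ uniformly. Put $s^t=(\omega^{u_jt})_{j\le n}$, and consider
$$g=\sum_{a\in\mathbb Z_P}g^{(a)},\qquad g^{(a)}=\frac{\alpha_a}P\sum_{t\in\mathbb Z_P}\omega^{-at}\,\phi^{\,s^t\odot w_a}.\tag{5.1}$$
This is a two-layer network with $P^2$ hidden units. The $P$ units of *channel* $a$ share the trainable parameters $\alpha_a$ and $w_a$.

**Theorem 5.1.** *Let $f$ be a $k$-sparse polynomial of degree at most $d$ with $\|f\|\le1$. Initialize $\alpha_a=0$ and $w_a\sim\mathbb C(1/\sqrt n)^n$. Run gradient descent on all parameters with the constant rate $\lambda=d^{-Cd}$, for a large absolute constant $C$. With probability at least $1-\delta$, for every $\epsilon\in(0,1)$ the error is at most $\epsilon$ after $d^{O(d)}n^{2d}k^2/\epsilon^4$ steps.*

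*Proof.* By Fact 2.1, two properties hold with probability at least $1-\delta$. The monomials $x^I$ of $f$ have distinct residues $u\cdot I$. Moreover, no $J\ne I$ of degree at most $d$ that is supported within $\operatorname{supp}I$ has the same residue as $I$. Assume both.

Averaging over $t$ in (5.1) gives $g^{(a)}=\alpha_a\sum_{u\cdot J=a}w_a^Jx^J/J!$. Distinct channels use disjoint sets of monomials, so they evolve independently. A channel whose residue is not used by $f$ stays at zero.

Consider a channel with target $bx^I$. Drop the index $a$, and set
$$X=(b-g_I)\bar g_I,\qquad Y=\sum_{J\ne I}|g_J|^2,\qquad L=\tfrac12\big(|b-g_I|^2+Y\big).$$
Each $g_J$ is a monomial in the parameters, so
$$-\bar\alpha\,\nabla_\alpha L=X-Y,\qquad-\bar w_j\nabla_{w_j}L=I_jX-\sum_{J\ne I}J_j|g_J|^2.\tag{5.2}$$

*The iterates stay bounded.* We show by induction that $|(\alpha,w)|\le4d$. If this has held so far, then by Fact 2.2 and the choice of $\lambda$, every step up to and including the next one lowers $L$ by at least $\frac\lambda2|\nabla L|^2$. Summing over these steps gives $\lambda\sum|\nabla L|^2\le1$.

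A step changes the squared modulus of a parameter $\theta$ by $-2\lambda\operatorname{Re}(\bar\theta\,\nabla_\theta L)+\lambda^2|\nabla_\theta L|^2$. Every $J\ne I$ in the channel involves a variable outside $\operatorname{supp}I$. Summing (5.2) over those variables and over the steps gives
$$\sum_{j\notin\operatorname{supp}I}|w_j|^2+2\lambda\sum Y\le1+\lambda\le2.$$
In particular $\lambda\sum Y\le1$. For $j\in\operatorname{supp}I$, the terms $X$ cancel in the change of $|w_j|^2-I_j|\alpha|^2$, so
$$\big||w_j|^2-I_j|\alpha|^2\big|\le1+2d\lambda\sum Y+d\lambda\le2d+2.$$

If $|\alpha|^2\ge4d+4$, this gives $|w_j|\ge I_j$ for all $j\in\operatorname{supp}I$, and hence $|g_I|\ge|\alpha|>2$. That is impossible, because the loss has not increased and so $|b-g_I|\le|b|\le1$. Thus $|\alpha|^2<4d+4$, and
$$|\alpha|^2+|w|^2\le6d^2+10d+6\le16d^2.$$
This completes the induction.

*The error decays.* Initially $|\nabla_\alpha L|\ge|b|\,n^{-d/2}/d!$. So from the first step on,
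$$\frac{|b|^2}2-\frac{\lambda|b|^2}{2n^d\,d!^2}\ \ge\ L\ \ge\ \frac{|b|^2}2-|b|\,|g_I|.$$
It follows that $|g_I|\ge d^{-O(d)}n^{-d}|b|$.

Among the iterates $1,\dots,T$ there is one with $Y+|\nabla L|^2\le2/(\lambda T)$. At that iterate, (5.2) gives
$$|b-g_I|=\frac{|X|}{|g_I|}\le\frac{Y+4d\,|\nabla L|}{|g_I|}\le\frac{d^{O(d)}n^d}{|b|\sqrt T}.$$
Since the loss is monotone, after $T$ steps
$$2L\le\min\Big(|b|^2,\ \frac{d^{O(d)}n^{2d}}{|b|^2T}\Big)\le\frac{d^{O(d)}n^d}{\sqrt T}.$$
Summing over the at most $k$ active channels proves the theorem. □

**Real inputs.** Let $H_J$ be the orthonormal Hermite or Legendre basis for Gaussian or uniform inputs. Consider the units $\psi^w=\sum_{|J|\le d}w^JH_J/J!$, which are of the kind used in Lemma 6.1 of Andoni et al. (2014a). The isometry $x^J\mapsto H_J$ carries $\phi^w$ to $\psi^w$. A $k$-sparse polynomial has at most $2^dk$ nonzero coefficients in this basis. Hence Theorems 4.1(a) and 5.1 hold for these units and distributions, with $2^dk$ in place of $k$.

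## 6. Limits and Open Questions

Three standard arguments show which features of Theorem 4.1 are necessary.

**The width must grow with $k$ and exponentially with $d$.** Let $f$ be a normalized sum of $k$ multilinear degree-$d$ monomials on disjoint variables. Its partial derivatives of order $\lfloor d/2\rfloor$ span a space of dimension $k\binom d{\lfloor d/2\rfloor}$. For the degree-$d$ part of a network, this dimension is at most $m$, and the bound is preserved under limits (cf. Nisan & Wigderson, 1997). So any width that works for all $\epsilon$ is at least $k\binom d{\lfloor d/2\rfloor}$.

**Linearization cannot give the result.** The $\binom nd$ multilinear monomials of degree $d$ are orthonormal. A subspace chosen independently of the target therefore needs dimension $\frac12\binom nd$ to capture half the squared norm of an average one. The tangent space of a network has dimension at most $m(n+1)$.

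**Accurate gradients are needed for a small step count.** Suppose that a deterministic algorithm sees only $q$ inner products of $f$ with unit-norm functions, each up to error $\tau$. Answering zero to a query excludes at most $\tau^{-2}$ of the monomials above. So learning a single monomial to error $1/2$ requires $q/\tau^2\ge\binom nd-1$ (cf. Blum et al., 1994).

We have not proved a width of $(nk\,d^d)^{O(1)}$ for a network whose units are untied, independently initialized and trained jointly at one rate. Nor have we proved it for the ordinary activation on real inputs. Both cases remain open, as does reducing $k^2$ to $k$ in Theorem 4.1(a).
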